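# Calibrated Recommendations with Overlapping Categories: A Complexity Trichotomy at Bounded Width

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A calibrated recommendation list balances relevance against the proportions in which a user consumes different categories. Abdollahpouri et al. showed that one minimum-cost flow finds the best list, for arbitrary item–slot scores, when each item has a single category. We determine how far this extends when categories overlap. We consider every class of category systems that is closed under deleting categories and deleting or duplicating items, and in which an item lies in boundedly many pairwise incomparable categories. Each such class falls into one of three structurally defined cases. In the first, polynomially many flows find an optimal list. In the second, calibration is as hard as bipartite Exact Matching, and a randomized polynomial-time algorithm finds an optimal list for polynomially bounded integer data. In the third, calibration with the Kullback–Leibler penalty is NP-hard.

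**KEYWORDS:** recommender systems, calibration, network flows, exact matching, complexity classification

## 1 INTRODUCTION

Recommender systems are judged on more than accuracy. A listener who divides her time among several genres should see a similar division in her recommendations. Steck [13] called this property *calibration* and pursued it greedily, and Seymen et al. [12] used integer programming. Kleinberg et al. [7] proved approximation guarantees for users whose attention decays along the list.

Abdollahpouri et al. [1, Theorem 6.1] gave an exact polynomial-time algorithm based on minimum-cost flow. Their objective lets an item count towards several categories. In their network, however, an item's unit of flow reaches only one category, so the proof covers disjoint categories.

Some forms of overlap are understood. Cooper and Živný [4] minimize convex costs on cross-free families, which include hierarchies, and show that unrestricted overlap is NP-hard. For selection without slots, Bredereck et al. [2] handle two hierarchies or few labels, and prove hardness for three layers. Celis et al. [3] give exact ranking algorithms for disjoint groups or few item types. These results concern particular structures and do not locate the boundary between easy and hard overlap.

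We locate that boundary for all hereditary classes of bounded width, as defined in Section 2. These include classes with a fixed number of tags per item, or a fixed number of taxonomies of any depth. Our contributions are:

- We extend the flow algorithm to systems that become hierarchical once a few counts are fixed. It is deterministic in one case, and randomized and pseudo-polynomial in the other.
- We prove that a bounded-width system either has this form, which can be found in polynomial time, or contains a long explicit obstruction.
- We show that long obstructions make calibration NP-hard, and that a second obstruction separates the flow case from the Exact Matching case.

The algorithms use known ingredients: the networks of [1, 4], and the treatment of side constraints by exact matching [10, 11], as in Lassota and Ligthart [8]. The main new step is the structure theorem of Section 5.3. Its treatment of two linear orders is related to the study of monotone blocks in permutation classes [5].

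## 2 CALIBRATION WITH OVERLAPPING CATEGORIES

A track may be jazz, sung in French, and newly released, so recommending it changes three proportions at once. Formally, a *system* is a family $\mathcal C=(C_1,\dots,C_c)$ of subsets of $m$ items. A *list* puts distinct items into $n\le m$ slots, with $M_{ij}=1$ if item $i$ is in slot $j$. Let $n_k$ count the listed items in $C_k$. We maximize

$$\sum_{i,j}M_{ij}A_{ij}-\sum_k\varphi_k(n_k),\tag{1}$$

where the scores $A_{ij}$ are arbitrary and each $\varphi_k$ is a convex function on $\{0,\dots,n\}$, given as a table. Let $W$ bound all $|A_{ij}|$ and all $|\varphi_k(s)-\varphi_k(s-1)|$. The objective of [1], for a positive target distribution $p$, is the special case

$$(1-\lambda)\sum_{i,j}M_{ij}A_{ij}-\lambda\sum_k\frac{n_k}{n}\ln\frac{n_k}{n\,p(k)}.\tag{2}$$

A family is *laminar* if any two members are nested or disjoint, and a *chain* if any two are nested. Its *width* is the largest number of members that share an item and are pairwise incomparable under inclusion. A class of systems is *hereditary* if it is closed under renaming, deleting categories, and deleting or duplicating items.

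A set *separates* two items if it contains exactly one of them. It *splits* a set $T$ if it separates two items of $T$.

## 3 MINIMUM COST FLOW OVER A FRAME

Suppose we know how many listed tracks were released by 2000. Then the category "released by 2010" can be replaced with "released from 2001 to 2010". Such replacements can remove overlaps.

For $\mathcal D\subseteq\mathcal C$, the *cells* are the maximal sets of items that no member of $\mathcal D$ splits. Sets $S,S'$ are *equivalent modulo $\mathcal D$* if one of the two functions $\mathbf 1_S\pm\mathbf 1_{S'}$ is constant on every cell. This is an equivalence relation, and it persists when $\mathcal D$ grows. Equivalent sets separate the same pairs inside a cell. Adding either one to $\mathcal D$ therefore produces the same cells, and when we add a set to $\mathcal D$ we mean a category equivalent to it.

A *frame* consists of $\mathcal D\subseteq\mathcal C$ and a laminar family $(L_1,\dots,L_c)$, with each $L_k$ equivalent to $C_k$ modulo $\mathcal D$. Empty sets are allowed. The frame's *size* is $|\mathcal D|$. It is *flat* if every $L_k$ lies within one cell.

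Fix a frame with $r$ cells, and prescribe the numbers $\nu=(\nu_1,\dots,\nu_r)$ of listed items in the cells. A list with these counts and with $s$ items in $L_k$ has $n_k=\pm s+\beta_k$, where the sign and the integer $\beta_k$ are known. Extend $\varphi_k$ to all integers using its first and last slopes. Then $\psi_k(s)=\varphi_k(\pm s+\beta_k)$ is convex.

We build a network with unit capacities, treating equal sets $L_k$ as nested in an arbitrary order:

1. The source has an arc to each slot.
2. Slot $j$ has an arc of cost $-A_{ij}$ to each item $i$.
3. Each item has one arc to the smallest $L_k$ containing it, or to the sink if there is none.
4. Each nonempty $L_k$ has $n$ arcs to its parent, or to the sink if it has none. Their costs are $\psi_k(s)-\psi_k(s-1)$ for $s=1,\dots,n$.

All other costs are zero.

## 4 RESULTS

*Exact Matching* asks whether a bipartite graph with red and blue edges has a perfect matching with a prescribed number of red edges [11]. It is solvable in randomized polynomial time [10].

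By *KL calibration* we mean finding a list within $1/(8n^2)$ of the optimum of (2), with $\lambda=1/2$, uniform $p$, and polynomially bounded rational scores.

**Theorem 4.1.** *Let $\mathcal G$ be a hereditary class of systems of bounded width.*

**(I)** *If its systems have flat frames of bounded size, then (1) can be maximized exactly and deterministically, for arbitrary data, by polynomially many minimum-cost flow computations.*

**(II)** *If they have frames of bounded size, but not flat ones, then (1) can be maximized for integer data in randomized time $\mathrm{poly}(m,c,W)$. For real data, additive error $\varepsilon$ is achievable in randomized time $\mathrm{poly}(m,c,W,1/\varepsilon)$. KL calibration on $\mathcal G$ and Exact Matching are equivalent under deterministic polynomial-time Turing reductions.*

**(III)** *Otherwise, KL calibration on $\mathcal G$ is NP-hard.*

*The algorithms find the frame themselves. The polynomials depend on $\mathcal G$.*

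The theorem of [1] belongs to case (I), with $\mathcal D=\emptyset$ and disjoint categories. Case (I) also covers a fixed number of freely overlapping genres, where each combination of genres carries its own taxonomy.

One arbitrary taxonomy with a fixed positive number of unrestricted tags falls in case (II). Two unrestricted partitions, such as genre and artist, fall in case (III). Both placements follow from Lemma 5.3 below. In case (III), the guarantees of case (II) are impossible unless NP = RP.

## 5 OPTIMALITY

We first justify the network, then characterize the systems that have small frames, and finally prove hardness.

### 5.1 Optimizing over a frame

**Proposition 5.1.** *Given a flat frame with $r$ cells, at most $(n+1)^r$ flow computations maximize (1). Given any frame with $r$ cells and integer data, (1) can be maximized in time $\mathrm{poly}(m,c,W,(n+1)^r)$ with an Exact Matching oracle. For real data, additive error $\varepsilon$ is achievable with an additional factor $\mathrm{poly}(1/\varepsilon)$.*

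*Proof.* An integral flow of value $n$ defines a list, and every list arises this way. If $s$ units leave $L_k$, convexity makes the first $s$ arcs cheapest, at total cost $\psi_k(s)-\psi_k(0)$. A cheapest flow with cell counts $\nu$ therefore gives a best list with those counts. We try every $\nu$ summing to $n$, so it remains to enforce the counts.

If the frame is flat, each arc into the sink carries items from one cell only. Redirect it to a node for that cell, and join cell $\rho$ to the sink with capacity $\nu_\rho$. A flow of value $n$ saturates these capacities.

For a general frame, give each arc a weight equal to $(n+1)^r$ times its cost. Add $(n+1)^{\rho-1}$ on the arc leaving each item of cell $\rho$. The total weight then determines both the cost and the cell counts.

Add $n$ return arcs of weight zero from sink to source. Form a bipartite graph with a left and a right copy of every arc. Join left $a$ to right $a'$, with the weight of $a$, if $a'$ starts where $a$ ends. Also join the two copies of each non-return arc, with weight zero. Perfect matchings describe arc-disjoint closed walks using every return arc, so their weights are exactly the weights of integral flows of value $n$.

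Add a common constant to make the edge weights nonnegative. Replace an edge of weight $w$ by a path with $2w+1$ edges, of which $w$ in odd positions are red and the rest are blue. The oracle now tests each possible total weight, and deleting edges one at a time recovers a matching.

For real data, round the scores and penalty increments down to multiples of $\varepsilon/(2n(c+1))$. This preserves convexity and changes each list's value by at most $\varepsilon/2$. □

### 5.2 Two obstructions

A *crossing sequence* consists of tuples $(B_i,B_i',x_i,y_i,z_i)$ of two categories and three items such that, for all $i<j$:

- $B_i$ separates $x_i$ from $x_j$ and $y_i$ from $y_j$, but not $z_i$ from $z_j$;
- $B_i'$ separates $y_i$ from $y_j$ and $z_i$ from $z_j$, but not $x_i$ from $x_j$.

A *split sequence* consists of a category $D$ and tuples $(B_i,x_i,y_i)$ with $x_i\in D$ and $y_i\notin D$. For all $i<j$, the category $B_i$ must separate $x_i$ from $x_j$ and $y_i$ from $y_j$.

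The simplest examples have $B_i=\{x_i,y_i\}$ and $B_i'=\{y_i,z_i\}$. Let $\kappa$ and $\mu$ denote the greatest lengths of crossing and split sequences, respectively.

**Lemma 5.2.** *If every member of $\mathcal C'$ is equivalent to a member of $\mathcal C$ modulo a family with $r$ cells, then $\kappa(\mathcal C')\le r^3\kappa(\mathcal C)$.*

*Proof.* Pass to a subsequence on which the cells of $x_i$, $y_i$ and $z_i$ are each constant. On it, equivalent sets make the same separations. □

**Lemma 5.3.** *A frame with $r$ cells implies $\kappa\le2r^3$. A flat one also implies $\mu\le r^2$.*

*Proof.* Two members of a laminar family never have all four Venn regions nonempty. By Lemma 5.2, it suffices for the first claim to exclude a crossing sequence of length three in a laminar family.

With respect to $(B_1,B_1')$, the items $x_2,x_3$ occupy one region, as do $y_2,y_3$ and $z_2,z_3$. If these regions coincide, then $x_1,y_1,z_1$ occupy the other three, a contradiction. Otherwise, by symmetry, some $S\in\{B_1,B_1'\}$ separates $x_2,x_3$ from $y_2,y_3$. Then $S$ and $B_2$ have four nonempty regions.

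A split sequence longer than $r^2$ has indices $i<j$ with $x_i,x_j$ in one cell and $y_i,y_j$ in one cell. The replacement of $B_i$ meets both cells, so by flatness they coincide. The replacements of $B_i$ and $D$ then have four nonempty regions. □

### 5.3 Building a frame

For a chain $\mathcal K$, the *level* $\ell(x)$ is the number of distinct members that omit $x$. Every member is a threshold set $\{\ell\le s\}$, and every threshold set that separates two items is a member.

**Lemma 5.4.** *Let $\mathcal L$ be laminar, let $B_1,\dots,B_t$ be nonempty members, and let $\mathcal S$ consist of the members containing some $B_i$. Modulo at most $2^{t+1}$ members of $\mathcal S$, the members of $\mathcal S$ can be replaced by equivalent sets forming a chain $\mathcal J$. No member of $\mathcal S\cup\mathcal J$ splits a member of $\mathcal L\setminus\mathcal S$.*

*Proof.* Group the members of $\mathcal S$ by which of the $B_i$ they contain. Each group $g=1,2,\dots$ is a chain. Put its smallest and largest members, $S_g^-$ and $S_g^+$, into $\mathcal D$.

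The sets $R_g=S_g^+\setminus S_g^-$ are pairwise disjoint. Indeed, suppose $S_{g'}^+\subseteq S_g^+$ with $g'\ne g$. Then $S_g^-$ meets $S_{g'}^+$ and contains a $B_i$ that $S_{g'}^+$ does not, so $S_{g'}^+\subseteq S_g^-$.

Replace each $S$ in group $g$ by $R_1\cup\dots\cup R_{g-1}\cup(S\setminus S_g^-)$. This set is equivalent to $S$, and the replacements form a chain.

A member of $\mathcal L\setminus\mathcal S$ contains no member of $\mathcal S$. By laminarity it is split by none of them, and hence by no Boolean combination of them. □

**A Ramsey observation.** Consider a sequence of records, each listing items in a fixed number of roles $u,v,\dots$, together with one or two level functions. By Ramsey's theorem, a sufficiently long sequence has a subsequence of any prescribed length in which all level comparisons within and between records $i<j$ are independent of $i,j$.

On this subsequence, suppose that $f(u_i)$ is strictly increasing for a level function $f$. Say that role $v$ *follows* $u$ in $f$ if $f(u_{i-1})<f(v_i)<f(u_{i+1})$ wherever these terms are defined. After discarding the first and last records:

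- **(F1)** If $v$ and $w$ follow $u$, then $f(v_i)<f(w_j)$ for all $i<j$.
- **(F2)** If $w$ follows $u$ and $v$ does not, then $\{f\le f(w_i)\}$ separates no two items of role $v$.

Fact (F1) holds for $j\ge i+2$ by comparison with $u_{i+1}$, and hence for all $j>i$ by homogeneity. For (F2), homogeneity gives either $f(v_i)\ge f(u_j)$ for all $i<j$, or $f(v_i)\le f(u_j)$ for all $i>j$. Thus the retained $v_i$ all lie at or above the discarded last $u$, or all lie at or below the discarded first $u$. Every retained $w_i$ lies strictly between these two.

If $f(u_i)$ is strictly decreasing, we first reverse $f$. This complements the threshold sets and changes no separation.

**Lemma 5.5.** *If $\mathcal L$ is laminar, $\mathcal K$ is a chain, and $\kappa(\mathcal L\cup\mathcal K)\le k$, then $\mathcal L\cup\mathcal K$ has a frame whose size is bounded in terms of $k$. It can be found in polynomial time.*

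*Proof.* Let $\ell$ be the level function of $\mathcal K$.

*Step 1: reduction to two chains.* Start with an empty set $\Lambda$ of levels. Call a set *tame* if its items share one level or all have levels in $\Lambda$.

While some non-tame member of $\mathcal L$ is disjoint from those already chosen, choose an inclusion-minimal such member $B_i$. Pick $u_i,v_i\in B_i$ with $\ell(u_i)\notin\Lambda$ and $\ell(v_i)\ne\ell(u_i)$, and add $\ell(u_i)$ to $\Lambda$.

The levels $\ell(u_i)$ are distinct, so the Ramsey observation applies. If $v$ follows $u$, let $w$ be the lower of these two roles. Otherwise let $w=u$. Let $w'$ be the other role. By disjointness, (F1) and (F2), the tuples

$$\bigl(B_i,\ \{\ell\le\ell(w_i)\},\ w_i',\ w_i,\ w_{i-1}\bigr),\qquad i\text{ even},$$

form a crossing sequence. The number of rounds is therefore bounded.

Let $\Lambda_0$ be the final $\Lambda$. From now on, "tame" refers to $\Lambda_0$. A non-tame member meets some $B_i$, and by minimality it is not a proper subset of $B_i$, so it contains $B_i$.

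Apply Lemma 5.4 to obtain a bounded family $\mathcal D$ and a chain $\mathcal J$, with level function $\sigma$. Every unreplaced member of $\mathcal L$ is tame and lies in one $\sigma$-level. By Lemma 5.2, $\kappa(\mathcal J\cup\mathcal K)$ is bounded.

*Step 2: a sweep through the levels of $\sigma$.* Identify an interval of $\sigma$-levels with its set of items. Call it *increasing* if $\sigma(x)<\sigma(y)$ implies $\ell(x)\le\ell(y)$ within it, and *decreasing* if this implies $\ell(x)\ge\ell(y)$. Call it *aligned* if all three conditions hold:

(a) None of its items has an $\ell$-level in $\Lambda_0$.

(b) It is increasing or decreasing.

(c) It contains every item whose $\ell$-level is strictly between its lowest and highest $\ell$-levels.

Call it *marked* if all its $\ell$-levels lie in $\Lambda$, where initially $\Lambda=\Lambda_0$.

Repeatedly remove the shortest initial interval $I_i$ of the remaining levels that is neither aligned nor marked. Pick $u_i\in I_i$ with $\ell(u_i)\notin\Lambda$, and add that level to $\Lambda$. Record $u_i$ and at most four items witnessing the failure of (a), (b) or (c).

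To bound the number of rounds, restrict to one kind of failure and apply the Ramsey observation, retaining more than $|\Lambda_0|$ records. We may assume that $u_i$ increases in both orders. Every role chosen inside $I_i$ follows $u$ in $\sigma$. We claim that one of the following holds:

- **(α)** Some role follows $u$ in exactly one order.
- **(β)** Two roles $v,w$ follow $u$ in both orders, with $\sigma(v_i)<\sigma(w_i)$ and $\ell(v_i)>\ell(w_i)$.

Suppose (α) fails. Then all roles inside $I_i$ follow $u$ in both orders. A failure of (a) is impossible, because (F1) would give more than $|\Lambda_0|$ levels in $\Lambda_0$. A failure of (b) supplies a pair ordered in each direction, and one of them gives (β). A failure of (c) supplies an item outside $I_i$ whose $\ell$-level is strictly between those of two items inside. Its role follows $u$ in $\ell$, and hence in $\sigma$. In $\sigma$ it lies before both items or after both, so it gives (β) with one of them.

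In case (α), assume by symmetry that $v$ follows $u$ only in $\sigma$, and take

$$\bigl(\{\sigma\le\max(\sigma(u_{i-1}),\sigma(v_{i-1}))\},\ \{\ell\le\ell(u_i)\},\ v_{i-1},\ u_{i-1},\ u_i\bigr).$$

In case (β), take

$$\bigl(\{\sigma\le\sigma(v_i)\},\ \{\ell\le\ell(w_i)\},\ v_i,\ u_{i-1},\ w_i\bigr).$$

For even $i$, (F1) and (F2) show that these tuples form a crossing sequence. The sweep therefore has boundedly many rounds.

*Step 3: the frame.* Divide each $I_i$ into its last $\sigma$-level, called a *terminal window*, and the rest, which is empty or forms an aligned or marked window. The levels left after the sweep, if any, also form an aligned or marked window. Fix one type for each window. Add to $\mathcal D$:

- the $\sigma$-thresholds between windows;
- the $\ell$-thresholds on both sides of each level in the final $\Lambda$;
- the set $\{\ell\le a\}$ for the lowest $\ell$-level $a$ of each aligned window.

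The size of $\mathcal D$ remains bounded. Let $Y$ consist of the items in terminal windows whose $\ell$-levels are outside $\Lambda$. Each window is a union of cells, and so is $Y$.

Replace each member of $\mathcal J$ by its intersection with the unique window it splits, or by $\emptyset$ if it splits none. These sets are equivalent.

Now consider $K\in\mathcal K$. Suppose it splits an aligned window $I$ with lowest level $a$. By (c), $K\setminus I=\{\ell\le a\}\setminus I$, which is a union of cells. Replace $K$ by the equivalent set $K\cap I$ if $I$ is increasing, and by $I\setminus K$ otherwise. If $K$ splits no aligned window, it splits no cell outside $Y$, and we replace it by $K\cap Y$.

Within each non-terminal window the replacements form a chain, using (b) for aligned windows. They also form a chain within $Y$. These regions are disjoint, so the replacements are laminar.

Finally, no replacement splits an unreplaced member $T$ of $\mathcal L$. Such a $T$ lies in one $\sigma$-level. Either it also lies in one $\ell$-level, or all its levels are in $\Lambda_0$ and it avoids $Y$ and every aligned window. The whole family is therefore laminar.

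Every construction above takes polynomial time. Ramsey's theorem was used only to bound the number of rounds. □

**Proposition 5.6.** *Every system of width at most $\Delta$ with $\kappa\le k$ has a frame whose size is bounded in terms of $k$ and $\Delta$. If also $\mu\le k$, the frame can be chosen flat. Both can be found in polynomial time.*

*Proof.* While the remaining categories are not laminar, choose two of them, $B,B'$, with items $x\in B\setminus B'$, $y\in B\cap B'$ and $z\in B'\setminus B$. Set aside every category containing $x$, $y$ or $z$.

Categories chosen later contain no item chosen earlier. In reverse order, the chosen tuples thus form a crossing sequence, so there are at most $k$ rounds. By Dilworth's theorem, the categories set aside can be partitioned, in polynomial time, into at most $3k\Delta$ chains.

Start with the laminar remainder and $\mathcal D=\emptyset$, and restore the chains one at a time. At each step, Lemma 5.2 bounds $\kappa$ for the union of the current laminar family and the next chain. Lemma 5.5 makes that union laminar after a bounded enlargement of $\mathcal D$. This proves the first claim.

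Now let $\mu\le k$, and suppose the frame has $r$ cells. Call a set *mixed* if it meets two cells. The minimal mixed members $B_1,\dots,B_t$ of the laminar family are disjoint. Choose $x_i,y_i\in B_i$ in different cells. Indices with the same ordered pair of cells give a split sequence: use the categories equivalent to the $B_i$ and a member of $\mathcal D$ separating the two cells, exchanging $x$ and $y$ if necessary. Hence $t\le r^2k$.

Apply Lemma 5.4 to replace all mixed members by a chain $\mathcal J$, leaving $r'$ cells. Sweep through its levels, repeatedly removing the shortest initial interval that meets two of these cells. Choose two items from different cells in each interval. The threshold ending an interval separates its two items from those of all later intervals. The same argument therefore bounds the number of intervals by $r'^2k$.

Divide the intervals into windows as before. Each window is now a single level or lies within one cell. Add the thresholds between windows to $\mathcal D$, and replace each member of $\mathcal J$ by its intersection with the window it splits, or by $\emptyset$. The replacements form disjoint chains, each within one cell. By Lemma 5.4, neither they nor the new cell boundaries split an unreplaced member. The frame is flat. □

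### 5.4 Hardness

In the *quota problem*, each slot has a set of allowed items and each category has a target $b_k\in\{0,\dots,n\}$. We ask for a list of allowed placements with $n_k=b_k$ for all $k$.

**Lemma 5.7.** *The quota problem reduces to KL calibration on the same system.*

*Proof.* Put $\theta_k=1+\ln b_k$ if $b_k\ge1$, and $\theta_k=-1$ otherwise. Let $g_k(s)=s\ln s-\theta_ks$. For integers $s\ne b_k$ in $[0,n]$,

$$g_k(s)\ge g_k(b_k)+\frac1{2n}.$$

For $b_k\ge1$ this follows from $g_k'(b_k)=0$ and $g_k''\ge1/n$. For $b_k=0$ it is immediate. Define

$$nA_{ij}=\sum_{k:\,i\in C_k}\bigl(\theta_k+\ln(c/n)\bigr)-\mathbf 1[\text{slot }j\text{ forbids item }i].$$

Then $2n$ times (2) equals $-\sum_kg_k(n_k)$ minus the number of forbidden placements. Any quota solution therefore beats any non-solution by at least $1/(4n^2)$.

Approximate each score by a rational within $1/(20n^3)$. This changes each list's value by at most $1/(40n^2)$. If a quota solution exists, every list within $1/(8n^2)$ of the new optimum is one. □

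**Proposition 5.8.** *Let $\mathcal G$ be hereditary. If $\kappa$ is unbounded on $\mathcal G$, its quota problem is NP-hard. If $\mu$ is unbounded and the width is bounded, Exact Matching reduces to its quota problem.*

*Proof.* Both reductions use one construction. By Ramsey's theorem, $\mathcal G$ contains arbitrarily long sequences of the relevant kind with a fixed membership pattern. Specifically, there are fixed $0/1$ matrices $P^-,P^0,P^+$, indexed by category roles and item roles. They give the membership of index-$j$ items in index-$i$ categories for $j<i$, $j=i$ and $j>i$, respectively. Set $N=P^0-P^+$.

Take such a sequence of length $3h$. For $i=1,\dots,h$, keep the items at index $3i-1$, called *active*, and those at index $3i$, called *spare*. Keep the categories at indices $3i-2$ and $3i-1$, and keep $D$ in the split case. Treat repeated items as copies and retain repeated categories only once. This system belongs to $\mathcal G$ and can be written down from the three matrices.

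Each reduction supplies slots that allow only active items, and reference $0/1$ vectors $\bar w_1,\dots,\bar w_h$ indexed by item roles. The *reference set* contains the $i$-th active item of role $t$ if $\bar w_{i,t}=1$, and the corresponding spare item otherwise. Its category counts are the targets. For each role $t$, add $h-\sum_i\bar w_{i,t}$ slots allowing exactly the spare items of that role.

Let $w_i$ indicate which of the $i$-th active items an allowed list selects, and suppose that

$$\sum_iw_i=\sum_i\bar w_i.\tag{3}$$

Let $\delta_j$ be the indicator vector of the list minus that of the reference set at index $j$. Then $\sum_j\delta_j=0$. The category counts at index $j$ consequently differ from their targets by

$$N\delta_j+(P^--P^+)\sum_{j'<j}\delta_{j'}.$$

Since $\delta_{3i-2}=0$, meeting the targets at indices $3i-2$ and $3i-1$ forces

$$N(w_i-\bar w_i)=0\qquad\text{for all }i.\tag{4}$$

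Conversely, given active placements satisfying (3) and (4), select precisely the spare counterparts of the unselected active items. Then $\delta_{3i}=-\delta_{3i-1}$, and every target is met.

*Crossing sequences.* Here $N$ has rows $(\pm1,\pm1,0)$ and $(0,\pm1,\pm1)$, so its kernel is spanned by some $e\in\{\pm1\}^3$. We reduce from three-dimensional matching, which is NP-complete [6]. Let there be $h$ triples and $q$ elements per dimension, with every element in some triple. Identify the dimensions with the item roles.

Call an active item of role $t$ *on* if it is selected and $e_t=1$, or unselected and $e_t=-1$. In the reference vectors, let exactly the items of the first $q$ triples be on.

For an element of dimension $t$ lying in $d$ triples, create one slot if $e_t=1$, and $d-1$ slots otherwise. These slots allow the role-$t$ active items of those triples. Exactly one of these items is then on, so (3) always holds. Condition (4) says that the three items of each triple are all on or all off. Thus a quota solution exists exactly when a perfect three-dimensional matching does.

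*Split sequences.* Here $N=(\pm1,\pm1)$, and the two signs must agree. Otherwise, up to exchanging the roles, $B_i$ contains $x_i$ and $y_j$ but neither $x_j$ nor $y_i$, for all $i<j$. All the $B_i$ but the last would then be pairwise incomparable and share the last $y$, contradicting bounded width.

Take an Exact Matching instance with $h$ vertices on each side and target $q\le h$. Use the left vertices as slots. Slot $j$ allows the $i$-th active item of role $x$ if $ji$ is a red edge, and that of role $y$ if it is a blue edge. Put $\bar w_i=(1,0)$ for $i\le q$ and $\bar w_i=(0,1)$ otherwise.

The target for $D$ is equivalent to (3), which says that exactly $q$ red edges are used. Condition (4) says that each right vertex is used once. □

### 5.5 Proof of Theorem 4.1

In case (I), Lemma 5.3 bounds $\kappa$ and $\mu$. Proposition 5.6 finds a flat frame of bounded size, and Proposition 5.1 gives the algorithm.

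In case (II), Lemma 5.3 bounds $\kappa$, so the same propositions give the reduction to Exact Matching. The algorithm of [10], repeated to reduce its error probability, gives the randomized bounds. The parameter $\mu$ is unbounded, since otherwise Proposition 5.6 would give flat frames of bounded size. Proposition 5.8 and Lemma 5.7 give the reverse reduction.

In case (III), $\kappa$ is unbounded by Proposition 5.6. Proposition 5.8 and Lemma 5.7 give NP-hardness. □

## 6 LIMITATIONS

The bound on frame size comes from repeated use of Ramsey's theorem and is very large. The theorem classifies complexity, and we report no experiments. In case (II), exact optimization is randomized and pseudo-polynomial, so for the logarithmic penalty (2) we obtain arbitrarily small additive error rather than an exact optimum.

As in [1], an item counts fully towards each of its categories, and scores may depend arbitrarily on slots. The hardness proofs use this freedom, and restricted scores can be easier [2]. We do not classify fractional memberships or classes of unbounded width.

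## 7 CONCLUSION AND FUTURE WORK

For hereditary classes of bounded width, calibration has a randomized pseudo-polynomial algorithm exactly when boundedly many counts turn the categories into a hierarchy, unless NP = RP. Flows suffice when that hierarchy can be kept within the cells. Otherwise the problem contains Exact Matching.

Natural next steps are to remove the width assumption and to find practical bounds on frame size. It would also be useful to know which classes admit a running-time exponent independent of the class, as fixed-dimensional integer programming [9] provides for few labels in [2].
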